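# Private Learning of Unbounded Gaussian Mixture Models with Additive Sample Overhead

Claude

*Autonomous unpublished manuscript*

We give a polynomial time reduction from $(\varepsilon,\delta)$-differentially private to non-private parameter learning of Gaussian Mixture Models (GMMs) whose sample overhead is additive. The reduction of Arbas, Ashtiani & Liaw runs the non-private learner about $\log(1/\delta)/\varepsilon$ times, at an accuracy much finer than the target. Ours runs it once at the target accuracy. Its other calls use a coarse accuracy that depends on the target only through logarithms. For a fixed number of components, we show that every learner with enough samples can be privatized with no additional samples. The threshold is polynomial in the dimension and is independent of the accuracy and of the separation between components. Means and covariances are unrestricted. We assume a lower bound on the mixing weights and show that it cannot be dropped. The main tool is a dimension-free algorithm that privately turns $n$ samples into $n$ synthetic samples with nearly the same joint distribution.

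## 1 Introduction

A GMM with $k$ components in $\mathbb R^d$ is a distribution $\sum_{i=1}^k w_i\mathcal N(\mu_i,\Sigma_i)$. For fixed $k$, its parameters can be recovered in polynomial time even when the components overlap heavily [MV10; BS10]. This takes many samples, since the exponent of the inverse separation must grow with $k$ [MV10].

Arbas, Ashtiani & Liaw [AAL23] gave the first differentially private (DP) algorithm for this task that needs no bounds on the means and covariances. Their main theorem is a reduction. If a non-private learner reaches accuracy $\alpha$ with $m(\alpha)$ samples, then a private learner reaches it with

$$O\!\left(\frac{\log(1/\delta)}{\varepsilon}\right)\cdot m\!\left(\widetilde\Theta\Big(\frac{\varepsilon\alpha}{\sqrt k\,d^{3/2}}\Big)\right)\tag{1}$$

samples. When $m(\alpha)$ scales as $\alpha^{-p}$, this multiplies the sample complexity by about $(\sqrt k d^{3/2})^p/\varepsilon^{p+1}$. Even with a lossless aggregation step, splitting the data into blocks would leave a factor of order $1/\varepsilon$.

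> Must the cost of privacy multiply the sample complexity of the non-private learner?

We show that it need not. The formal statements are Theorems 5.1 and 5.2.

**Theorem 1.1 (Additive Private to Non-private Reduction, Informal).** *Consider a class of GMMs whose mixing weights are at least $w$, and a learner for it with sample complexity $m(\cdot)$.*

1. *There is an $(\varepsilon,\delta)$-DP learner with accuracy $\alpha$ and sample complexity*
$$m(\alpha)+\widetilde O(1/\varepsilon)\cdot m(\gamma),\qquad \gamma=\widetilde\Theta\big(\varepsilon k^{-3/2}\min\{w,d^{-2}\}\big).$$
*The time overhead is polynomial in $k$, $d$ and $m(\alpha)$.*
2. *For fixed $k$, there is an $(\varepsilon,\delta)$-DP learner with accuracy $\alpha$, polynomial time overhead, and sample complexity*
$$\max\Big\{m(\alpha),\ \mathrm{poly}\big(d,1/w,1/\varepsilon,\log(1/\delta)\big)\Big\}.$$

When $m$ is polynomial in $1/\alpha$, the additive term in the first part is polylogarithmic in $1/\alpha$. In the second part, the cost of privacy depends neither on $\alpha$ nor on the separation. Both reductions increase the failure probability by a factor $1+\zeta$, for any chosen $\zeta>0$.

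Three points qualify the comparison with (1).

- We need the weight bound $w$. The learner of [MV10], to which [AAL23] apply their reduction, already assumes one. Without it, an overhead of $\Omega(1/\varepsilon)$ is unavoidable (Proposition 6.1).
- The accuracy $\gamma$ is coarser than the one in (1) when $\alpha$ is below roughly $\min\{wd^{3/2},d^{-1/2}\}/k$. For larger $\alpha$, the first part need not improve on (1).
- Our processing time is a polynomial of larger degree than that of [AAL23].

### 1.1 Related Work

**Private Learning of GMMs.** Kamath et al. [KSSU19] and Cohen et al. [CKM+21] learn mixtures with bounded parameters and separated components. To our knowledge, (1) is the best published polynomial time reduction for parameter learning without these assumptions. Private density estimation for GMMs is studied in [AAL24; AMN24], with algorithms that are not efficient.

**Private Sampling.** Private sampling was introduced in [RSSS21] and extended to many outputs in [CN25]. Two recent papers are closest to ours.

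Afzali et al. [AAB+26] construct a private sampler for every class that is learnable in total variation. To produce $m$ samples, it learns the distribution to error $O(1/m)$, which costs $\Omega(m^2)$ samples for GMMs. We use their aggregation method in our first, coarse stage.

Zare Moayedi, Yassaee & Ebrahimi [ZYE26] produce $m$ samples of a single Gaussian from $\widetilde O(m+d\sqrt m/\varepsilon)$ inputs. They resample conditionally on the empirical mean and covariance. Mixtures have no comparable sufficient statistic of fixed dimension.

**Privatizing Blackbox Estimators.** Smith [Smi11] showed that privacy is asymptotically free for a broad family of asymptotically normal estimators. Our bounds hold at finite sample sizes, uniformly as components merge. For real-valued statistics, Linder et al. [LRSS25] obtain additive overhead using exponentially many calls. Steinke & Steinke [SS25] study the tradeoff between calls and samples, and Brown et al. [BLMS26] treat monotone statistics. We can use a single accurate call because we exploit the form of the distribution.

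### 1.2 Preliminaries

All Gaussians are nondegenerate, and we identify a distribution with its density. We write $P^n$ for the $n$-fold product of $P$ and $d_{\rm TV}$ for total variation distance. The letters $c,C$ denote positive absolute constants.

Let $\mathcal G(d,k,w)$ be the set of mixtures $F=(w_i,P_i)_{i=1}^k$ of $k$ Gaussians $P_i$ on $\mathbb R^d$ with all $w_i\ge w$. Components may coincide. As in [MV10; AAL23], let

$$\mathrm{dist}_{\rm GMM}(F,F')=\min_{\sigma}\max_{i}\max\big\{|w_i-w'_{\sigma(i)}|,\ d_{\rm TV}(P_i,P'_{\sigma(i)})\big\},$$

where $\sigma$ ranges over permutations of $[k]$.

**Definition 1.2 (Parameter Learning).** An algorithm learns a class $\mathcal F$ with sample complexity $m(\cdot,\cdot)$ if the following holds for all $\alpha,\beta\in(0,1)$ and $F\in\mathcal F$. Given $\alpha$, $\beta$ and $m(\alpha,\beta)$ samples from $F$, it returns $\hat F$ with $\mathrm{dist}_{\rm GMM}(\hat F,F)<\alpha$ with probability at least $1-\beta$.

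We count exact real operations, including elementary functions, matrix square roots, and uniform and Gaussian draws. Running times are expectations over the algorithm's own coins. Whenever a subroutine fails or returns a malformed object, a fixed valid default is used in its place.

### 1.3 Differential Privacy Basics

Throughout, $\varepsilon,\delta,\zeta,\beta\in(0,1)$. One relation expresses both privacy and the quality of synthetic data.

**Definition 1.3 (Domination).** We write $\mu\preceq_{\zeta,\beta}\nu$ if $\mu(E)\le e^\zeta\nu(E)+\beta$ for every event $E$.

Domination is preserved by post-processing and by taking mixtures. It implies $d_{\rm TV}(\mu,\nu)\le\zeta+\beta$.

**Definition 1.4 (Differential Privacy).** An algorithm $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\mathcal M(D)\preceq_{\varepsilon,\delta}\mathcal M(D')$ whenever the datasets $D,D'$ differ in one entry.

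### 1.4 Techniques

We first spend a few samples on a coarse private estimate $Q$ of the unknown distribution $P$. We then replace the remaining samples by private synthetic ones and run the non-private learner on those.

Suppose that $dP/dQ\propto e^{\langle\theta,\Phi\rangle}$, where the feature map $\Phi$ is known and both $\Phi(x)$ and $\theta$ are short vectors. Adding standard Gaussian noise to $\sum_i\Phi(X_i)$ gives a private statistic. If the noise had mean $\theta$, this noisy statistic would be exactly sufficient. Since $\theta$ is short, centred noise behaves almost identically. So we can resample the data given the noisy statistic, with an error that depends neither on $n$ nor on the dimension of $\Phi$.

Conditional sampling given an approximately sufficient statistic is due to Barber & Janson [BJ22]; see also [AC20]. Private release of kernel embeddings by Gaussian noise appears in [HRW13; BTS18].

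The main obstacle is to resample efficiently. We choose $\Phi$ so that its kernel is $-\ln(1-\lambda\kappa)$ for another kernel $\kappa$. This has two effects. First, the feature space contains the logarithms of functions that are *linear* in the features of $\kappa$, which is what mixtures require. Second, the conditional law has pair interactions $1-\lambda\kappa(y,y')$. Their matrix has at most one positive eigenvalue, so a simple exchange walk mixes rapidly. This mixing criterion comes from the theory of log-concave polynomials [ALOV19], and related conditions appear in [KKO13; CCC+25].

Finally, we recover the samples spent on $Q$ by padding the data with draws from $Q$, in the spirit of sample amplification [AGSV20].

## 2 Private Kernel Resampler

Let $Q$ be a known distribution on a space $\mathcal X$. Let $\varphi$ be a measurable map from $\mathcal X$ into the unit ball of a separable Hilbert space, and put $\kappa(x,y)=\langle\varphi(x),\varphi(y)\rangle$. Algorithm 1 only needs to sample $Q$ and evaluate $\kappa$.

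---

**Algorithm 1** Private Kernel Resampler

**Input:** Dataset $X_1,\dots,X_n$; public $Q,\kappa$; parameters $\varepsilon,\delta,\zeta,\beta$.

1. Let $\ell=\ln\frac{8}{\delta\beta}$, $\lambda=\frac{\varepsilon^2}{32\ell}$, $N=\lceil14n^2/\zeta\rceil$ and $K(x,y)=-\ln(1-\lambda\kappa(x,y))$.
2. Draw $Z_1,\dots,Z_N$ independently from $Q$.
3. Draw $g\sim\mathcal N\big(0,(K(Z_u,Z_v))_{u,v}\big)$. Let $h_u=\sum_iK(X_i,Z_u)+g_u$.
4. Let $\omega_u=\exp(h_u-K(Z_u,Z_u)/2)$. On the $n$-element subsets of $[N]$, define
$$\mu(J)\propto\prod_{u\in J}\omega_u\prod_{u,v\in J,\ u<v}\big(1-\lambda\kappa(Z_u,Z_v)\big).$$
5. Let $J$ consist of the $n$ indices with the largest $\omega_u$.
6. Repeat $T=\lceil n(n^2+n\ln N+\ell)\rceil$ times: delete a uniformly random element of $J$, then add $u\notin J$ with probability proportional to $\mu(J\cup\{u\})$.
7. Return $(Z_u)_{u\in J}$ in uniformly random order.

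---

The following theorem is proved in Appendix B.

**Theorem 2.1.** *For every $n\ge1$, Algorithm 1 has the following properties.*

- **Privacy.** *It is $(\varepsilon,\delta)$-DP.*
- **Utility.** *Suppose that $dP/dQ\propto1+\langle a,\varphi\rangle$ with $\|a\|\le\varepsilon\zeta/(32\ell)$. If the input has law $P^n$, then the output has law $\preceq_{\zeta,\beta}P^n$.*

**Remark 2.2.** The algorithm uses $N$ draws from $Q$, $O(N^2)$ evaluations of $\kappa$, and $O(N^3+TnN)$ further operations.

## 3 Resampling GMMs

The coarse information that we need about a mixture is weaker than a parameter estimate. In particular, nearby components do not have to be told apart.

**Definition 3.1 (Sketch).** A *sketch* is a nonempty list of at most $k$ pairs $(v_j,G_j)$, where $v_j>0$ and $G_j$ is a Gaussian. It is *$(\eta,\rho)$-accurate* for $F=(w_i,P_i)_{i=1}^k$ if there are numbers $\nu_{ij}\ge0$ such that

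$$\sum_j\nu_{ij}=w_i,\qquad \Big|\sum_i\nu_{ij}-v_j\Big|\le\eta v_j,\qquad d_{\rm TV}(P_i,G_j)\le\rho\ \text{ whenever }\nu_{ij}>0.$$

In Appendix C we build $Q$ and $\kappa$ from a sketch and obtain the next result.

**Theorem 3.2.** *Let $n\ge1$ and*

$$\eta=\frac{\varepsilon\zeta}{320\sqrt k\,\ln(16/\delta\beta)},\qquad \rho=\frac{\eta}{5400\,(d+\ln(16n/\beta))}.$$

*There is an algorithm that takes a public sketch and $n-\lfloor\sqrt n\rfloor$ private points, and returns $n$ points in time $\mathrm{poly}(n,k,d,1/\zeta,\ln(2/\delta\beta))$. It is $(\varepsilon,\delta)$-DP for every sketch. If the sketch is $(\eta,\rho)$-accurate for $F$ and the private points are i.i.d. from $F$, then the output has law $\preceq_{\zeta,\beta}F^n$.*

## 4 Privately Sketching GMMs

We find a sketch by voting on correlated samples. The method is that of Afzali et al. [AAB+26], building on [AS19; GKM21]. We need a version for unordered lists. All proofs for this section are in Appendix D.

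A *ballot* is a list $(f_1,\dots,f_q)$ of densities on a Euclidean space, each of which can be sampled and evaluated. A *draw* from it is a multiset $\{z_1,\dots,z_q\}$ with $z_i\sim f_i$, under any joint law. Put

$$r=\lceil4\ln(3/\beta)\rceil,\qquad t=4\big\lceil1+\varepsilon^{-1}\ln(3r/\delta\beta)\big\rceil.$$

**Lemma 4.1.** *Let $\mathcal V$ map blocks of data to ballots of length $q$, and let $\mathcal D$ map multisets to outputs. Both may be randomized. There is an $(\varepsilon,\delta)$-DP algorithm on $rt$ blocks that calls $\mathcal V$ once per block, calls $\mathcal D$ at most once, and samples or evaluates $\mathrm{poly}(r,t,q)$ densities.*

*Suppose that the blocks are i.i.d., and that there are a fixed ballot $f^*$, a set of "good" ballots, and a set $\mathcal S$ of outputs such that:*

1. *$\mathcal V$ returns a good ballot with probability at least $15/16$;*
2. *every good ballot can be ordered so that $\sum_id_{\rm TV}(f_i,f_i^*)\le1/32$;*
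3. *$\mathcal D$ maps any draw from a good ballot into $\mathcal S$ with probability at least $1-\beta/(3rt)$.*

*Then the output lies in $\mathcal S$ with probability at least $1-\beta$.*

One source of ballots is the given learner, run at a coarse accuracy.

**Lemma 4.2.** *Let $\mathcal A$ learn $\mathcal F\subseteq\mathcal G(d,k,w)$ with sample complexity $m(\cdot,\cdot)$. Let $\eta,\rho\in(0,1/2)$ and*

$$0<\gamma\le\frac ck\min\Big\{\eta w,\ \frac{\rho}{d+\ln(krt/\beta)}\Big\}.$$

*There is an $(\varepsilon,\delta)$-DP algorithm that takes $rt\cdot m(\gamma,1/16)$ samples from $F\in\mathcal F$ and returns an $(\eta,\rho)$-accurate sketch with probability at least $1-\beta$. It makes $rt$ calls to $\mathcal A$ and takes additional time $\mathrm{poly}(k,d,r,t,1/\rho)$.*

For fixed $k$ we can use a density estimator instead. This removes all dependence on the separation.

**Theorem 4.3 ([BDJ+22], Theorems 1.5, 1.6 and 9.1).** *Fix $k$, and let $\tau\in(0,1/2]$.*

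1. *There is a polynomial time algorithm $\mathcal B$ that takes $n_k(\tau,\beta)=(d/\tau)^{O_k(1)}\ln(2/\beta)$ samples from a mixture of at most $k$ Gaussians. With probability at least $1-\beta$, it returns such a mixture within total variation distance $\tau$.*
2. *Suppose that two such mixtures are within total variation distance $\tau$. Then their components can be partitioned into possibly empty groups $I_0,\dots,I_p$ and $J_0,\dots,J_p$ such that the following hold with $\xi=O_k(\tau^{c_k})$, where $c_k>0$. The groups $I_0$ and $J_0$ have weight at most $\xi$. For $l\ge1$, the weights of $I_l$ and $J_l$ differ by at most $\xi$, and each component in $I_l$ is within total variation distance $\xi$ of each component in $J_l$.*

The dependence on $\beta$ comes from repetition and hypothesis selection [DK14]. Any singular components in the output have total weight at most the error, so they can be replaced by $\mathcal N(0,I)$ at the cost of doubling it. The running time in [BDJ+22] is also polynomial in the bit complexity of the parameters, and our results for fixed $k$ inherit this convention.

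**Lemma 4.4.** *Fix $k$ and let $\eta,\rho\in(0,1/2)$. There is a polynomial time $(\varepsilon,\delta)$-DP algorithm that takes*

$$\Big(\frac{d\ln(16/\delta\beta)}{\varepsilon\eta\rho w}\Big)^{O_k(1)}$$

*samples from any $F\in\mathcal G(d,k,w)$ and returns an $(\eta,\rho)$-accurate sketch with probability at least $1-\beta$.*

## 5 Privately Learning GMMs

We now combine a private sketch with the resampler.

**Theorem 5.1 (Additive Private to Non-Private Reduction).** *Let $\mathcal A$ learn $\mathcal F\subseteq\mathcal G(d,k,w)$ with sample complexity $m(\cdot,\cdot)$. Fix $\alpha,\beta,\varepsilon,\delta,\zeta\in(0,1)$, write $m=m(\alpha,\beta)\ge1$, and let*

$$L=\ln\frac{16km}{\varepsilon\delta\beta\zeta},\qquad \gamma=\frac{c\,\varepsilon\zeta}{k^{3/2}L}\min\Big\{w,\frac1{(d+L)^2}\Big\}.$$

*For some $B=O\big(\varepsilon^{-1}\ln\frac2{\beta\zeta}\ln\frac2{\delta\beta\zeta}\big)$, there is a learner $\mathcal A_{\rm private}$ with the following properties.*

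1. *It is $(\varepsilon,\delta)$-DP.*
2. *Given $m-\lfloor\sqrt m\rfloor+B\cdot m(\gamma,1/16)$ samples from $F\in\mathcal F$, it returns $\hat F$ with $\mathrm{dist}_{\rm GMM}(\hat F,F)<\alpha$ with probability at least $1-(1+\zeta)\beta$.*
3. *It calls $\mathcal A$ once with parameters $(\alpha,\beta)$ and $B$ times with parameters $(\gamma,1/16)$. Its remaining running time is $\mathrm{poly}(m,k,d,1/\varepsilon,1/\zeta,L)$.*

*Proof.* Put $\zeta'=\zeta/4$ and $\beta'=\beta\zeta/4$. Let $\eta,\rho$ be given by Theorem 3.2 with $n=m$ and parameters $\zeta',\beta'$. Then $\eta=\Omega(\varepsilon\zeta/(\sqrt kL))$ and $\rho=\Omega(\eta/(d+L))$. In Lemma 4.2 with failure probability $\beta'$, we have $\ln(krt/\beta')=O(L)$. Hence $\gamma$ is admissible there if $c$ is small enough. Set $B=rt$.

The learner applies Lemma 4.2 to the first $B\cdot m(\gamma,1/16)$ samples. It passes the sketch and the other samples to Theorem 3.2. It then runs $\mathcal A$ on the $m$ synthetic points.

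If a sample in the first part changes, the output is a post-processing of the private sketch. If a sample in the second part changes, the law of the sketch is unchanged, and the resampler is private for every sketch. This proves privacy.

The sketch is independent of the second part and is inaccurate with probability at most $\beta'$. Given an accurate sketch, $\mathcal A$ fails with probability at most $e^{\zeta'}\beta+\beta'$. The total is at most $e^{\zeta/4}\beta+\beta\zeta/2\le(1+\zeta)\beta$. The time bound follows from Lemma 4.2 and Theorem 3.2. □

**Theorem 5.2 (No Overhead for Fixed $k$).** *For every $k$ there is a constant $C_k$ such that the following hold with*

$$N_k=\Big(\frac{d\ln(16/\delta\beta)}{\varepsilon\zeta w}\Big)^{C_k}.$$

1. *For every $n\ge N_k$, there is a polynomial time $(\varepsilon,\delta)$-DP algorithm that maps $n$ samples from any $F\in\mathcal G(d,k,w)$ to $n$ points with law $\preceq_{\zeta,\beta}F^n$.*
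2. *Let $\mathcal A$ be as in Theorem 5.1. There is an $(\varepsilon,\delta)$-DP learner with accuracy $\alpha$ and failure probability $(1+\zeta)\beta$ that uses $\max\{m(\alpha,\beta),\lceil N_k\rceil\}$ samples, one call to $\mathcal A$, and polynomial additional time.*

*Proof.* Let $A=d\ln(16/\delta\beta)/(\varepsilon\zeta w)\ge2$. Take $\eta,\rho$ from Theorem 3.2 with parameters $\zeta,\beta/2$. Lemma 4.4 finds an accurate sketch with failure probability $\beta/2$ from $(A\ln n)^{O_k(1)}$ samples. If $C_k$ is large enough, this is at most $\lfloor\sqrt n\rfloor$ for all $n\ge A^{C_k}$. Apply Theorem 3.2 to $n-\lfloor\sqrt n\rfloor$ other samples. Privacy follows as in Theorem 5.1, which proves the first part.

For the second part, use the first with parameters $\zeta/4$ and $\beta\zeta/4$. This only enlarges $C_k$. Run $\mathcal A$ on the first $m(\alpha,\beta)$ synthetic points. □

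### 5.1 Application

Let $\mathcal F_\Delta$ consist of the mixtures in $\mathcal G(d,k,w)$ whose components are at pairwise total variation distance at least $\Delta$. For fixed $k$, Moitra & Valiant [MV10] learn $\mathcal F_\Delta$ with sample complexity $m_{\rm MV}$ and running time polynomial in $d/(\alpha\beta w\Delta)$. Theorem 5.2 with $\zeta=1/100$ gives the following.

**Corollary 5.3.** *For fixed $k$, the class $\mathcal F_\Delta$ has a polynomial time $(\varepsilon,\delta)$-DP learner with accuracy $\alpha$, failure probability $1.01\beta$, and sample complexity*

$$\max\Big\{m_{\rm MV},\ \Big(\frac{d\ln(16/\delta\beta)}{\varepsilon w}\Big)^{O_k(1)}\Big\}.$$

In Corollary 6.6 of [AAL23], the privacy parameters multiply powers of the inverse accuracy and separation. Here they multiply neither. The same statement holds with any other learner in place of [MV10], including a sample-optimal one if running time is ignored.

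## 6 Limits of the Reduction

Both results below are proved in Appendix E. The first concerns the weight bound.

**Proposition 6.1.** *Let $0<\gamma\le w\le1/4$ and $\delta\le\varepsilon$. There is a class of two mixtures in $\mathcal G(1,2,w)$ with the following properties.*

- *Any accuracy larger than $\gamma$ can be reached without samples.*
- *The mixture can be identified with probability $9/10$ from $\lceil480w/\gamma^2\rceil$ samples.*
- *Every $(\varepsilon,\delta)$-DP learner with accuracy $\gamma/2$ and failure probability $1/5$ needs at least $1/(50\varepsilon\gamma)$ samples.*

The overhead here is $\Omega(\gamma/(\varepsilon w))$. Taking $\gamma=w\to0$ shows that a factor $\Omega(1/\varepsilon)$ is unavoidable without a weight bound. Moreover, any general bound of the form $O(m(\alpha))+B\cdot m(\gamma')$ requires $\gamma'=O(\varepsilon w)$. So the coarse accuracy in Theorem 5.1 has the best possible dependence on $\varepsilon$ and $w$, up to logarithms.

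The second result shows that $C_k\ge k/9$ in the first part of Theorem 5.2, even for inefficient algorithms.

**Proposition 6.2.** *For every $k\ge2$ there is $w>0$ such that the following holds for all large $d$, with $m=\lfloor d^{k/9}\rfloor$. No $(1,m^{-5})$-DP algorithm maps $F^{2m}$ to within total variation distance $0.01$ of $F^m$ for all $F\in\mathcal G(d,k,w)$.*

## A Standard Facts

**Fact A.1.** *If $\|x-y\|\le\varepsilon/(2\sqrt{\ln(2/\delta)})$, then $\mathcal N(x,I)\preceq_{\varepsilon,\delta}\mathcal N(y,I)$.*

*Proof.* With $s=\|x-y\|$, the log-likelihood ratio has law $\mathcal N(s^2/2,s^2)$. Except with probability $\delta$, it is at most $s^2/2+s\sqrt{2\ln(1/\delta)}\le\varepsilon$. □

**Fact A.2.** *For $G=\mathcal N(\mu,\Sigma)$ and $G'=\mathcal N(\mu',\Sigma')$, let*

$$\Delta=\max\big\{\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|_F,\ \|\Sigma^{-1/2}(\mu'-\mu)\|\big\}.$$

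*If $d_{\rm TV}(G,G')<1/600$, then $\Delta\le200\,d_{\rm TV}(G,G')$ ([AAL23], Theorem 1.8). If $\Delta\le1/2$, then $D_{\rm KL}(G'\|G)\le\Delta^2$, so Pinsker's inequality gives $d_{\rm TV}(G^s,G'^s)\le\Delta\sqrt s$.*

The next fact follows from Fact A.2 and concentration of the empirical mean and covariance ([Ver18], Theorem 4.6.1).

**Fact A.3.** *Let $\rho,\beta\le1/2$ and $s\ge C(d+\ln(1/\beta))^2/\rho^2$. With probability at least $1-\beta$, the Gaussian with the empirical mean and covariance of $s$ samples from a Gaussian $G$ is within total variation distance $\rho$ of $G$.*

**Fact A.4 (Group Privacy).** *If $\mathcal M$ is $(\varepsilon,\delta)$-DP and $D,D'$ differ in at most $h$ entries, then $\mathbb P[\mathcal M(D)\in E]\le e^{h\varepsilon}(\mathbb P[\mathcal M(D')\in E]+h\delta)$.*

## B Missing Proofs from Section 2

### B.1 Features and Privacy

Define

$$\Phi(x)=\bigoplus_{j\ge1}\sqrt{\lambda^j/j}\ \varphi(x)^{\otimes j}.$$

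The power series of the logarithm gives $\langle\Phi(x),\Phi(y)\rangle=K(x,y)$. Thus the covariance matrix in Line 3 is positive semidefinite, and

$$\|\Phi(x)\|\le\sqrt{2\lambda}=\frac{\varepsilon}{4\sqrt\ell}.\tag{2}$$

We work in finite coordinates. Given points $U_1,\dots,U_M$, let $b_1,\dots,b_M\in\mathbb R^M$ be the rows of the square root of $(K(U_u,U_v))_{u,v}$. The map $\Phi(U_u)\mapsto b_u$ extends to an isometry of the spans. For a feature vector $y$, let $\bar y\in\mathbb R^M$ be the image of its orthogonal projection onto the first span. Then

$$\langle\bar y,b_u\rangle=\langle y,\Phi(U_u)\rangle,\qquad\|\bar y\|\le\|y\|.$$

*Proof of privacy in Theorem 2.1.* Condition on $Z$ and use these coordinates with $U=Z$. The vector $h$ has the law of $(\langle S,b_u\rangle)_u$, where $S=\sum_i\overline{\Phi(X_i)}+\xi$ and $\xi\sim\mathcal N(0,I_N)$. By (2), replacing one input moves the mean of $S$ by at most $\varepsilon/(2\sqrt\ell)$. Hence $S$ is $(\varepsilon,\delta)$-DP by Fact A.1. The rest of the algorithm is post-processing. □

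### B.2 Mixing of the Walk

The next lemma is an instance of the criterion of [ALOV19]. We give a direct proof.

**Lemma B.1.** *For every $Z$ and $h$, the law of $J$ after Line 6 is within total variation distance $e^{-\ell}$ of $\mu$.*

*Proof.* For $n=1$, one step samples exactly, so let $n\ge2$. View $\mu$ as a symmetric law on ordered tuples of distinct indices. In $L^2(\mu)$, let $E_i$ be conditional expectation given all coordinates except the $i$-th. Put $\Pi_i=I-E_i$ and $H=\sum_i\Pi_i$. The $\Pi_i$ are orthogonal projections, and the walk acts on symmetric functions as $I-H/n$.

We claim that $\langle\Pi_if,\Pi_jf\rangle\ge0$ for symmetric $f$ and $i\ne j$. Take $(i,j)=(1,2)$. It suffices to prove the claim conditionally on the other coordinates. The conditional law of the remaining pair $(u,v)$ is given by a matrix

$$A=D\big(\mathbf1\mathbf1^\top-\lambda\boldsymbol\kappa-D'\big)D,$$

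indexed by the unused indices. Here $D$ is diagonal and positive, $\boldsymbol\kappa=(\kappa(Z_u,Z_v))_{u,v}$, and $D'=\mathrm{diag}(1-\lambda\boldsymbol\kappa_{uu})$.

Since $\boldsymbol\kappa$ and $D'$ are positive semidefinite, $A$ has at most one positive eigenvalue. Also $\mathbf1^\top A\mathbf1=1$. Therefore $\mathbf1^\top Ag=0$ implies $g^\top Ag\le0$. In other words, $\mathbb E[g(u)g(v)]\le0$ whenever $g$ has mean zero.

Subtract a constant so that $f$ has conditional mean zero, and let $g(u)=\mathbb E[f\mid u]$. By symmetry and Cauchy–Schwarz,

$$2\|g\|^2=\mathbb E\big[f\cdot(g(u)+g(v))\big]\le\sqrt2\,\|f\|\,\|g\|.$$

So $2\|g\|^2\le\|f\|^2$. With $H_2=\Pi_1+\Pi_2$, this gives $\langle f,H_2f\rangle=2\|f\|^2-2\|g\|^2\ge\|f\|^2$. Applying Cauchy–Schwarz again,

$$\|H_2f\|^2\ge\langle f,H_2f\rangle=\|\Pi_1f\|^2+\|\Pi_2f\|^2,$$

which is the claim.

Summing over pairs yields $\|Hf\|^2\ge\langle f,Hf\rangle$ for symmetric $f$. So the nonzero eigenvalues of $H$ on symmetric functions lie in $[1,n]$. Its kernel there consists of the constants, because the walk is irreducible. The distance to $\mu$ after $T$ steps from $J_0$ is therefore at most $\mu(J_0)^{-1/2}e^{-T/n}$.

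Every pair factor in $\mu$ lies in $[1/2,3/2]$, and the initial set maximizes $\prod_{u\in J}\omega_u$. Hence $\mu(J_0)\ge N^{-n}3^{-n^2/2}$, and the choice of $T$ suffices. □

### B.3 Utility

*Proof of utility in Theorem 2.1.* Assume for now that $J$ is drawn exactly from $\mu$. Define

$$\theta=\bigoplus_{j\ge1}\frac{(-1)^{j+1}}{\sqrt{j\lambda^j}}\,a^{\otimes j}.$$

Since $\|a\|^2/\lambda\le\zeta^2/(32\ell)$, we have

$$\|\theta\|^2=-\ln(1-\|a\|^2/\lambda)\le\frac{\zeta^2}{16\ell}.\tag{3}$$

Moreover $\langle\theta,\Phi(x)\rangle=\ln(1+\langle a,\varphi(x)\rangle)$, so $dP/dQ\propto e^{\langle\theta,\Phi\rangle}$.

**Step 1: Merging the data and the pool.** Let $U_1,\dots,U_M$, with $M=n+N$, list the points $X_i$ and $Z_u$ in uniformly random order. Let $I=(I_1,\dots,I_n)$ be the positions of $X_1,\dots,X_n$. Use the coordinates of Section B.1 for $U$, and put $\vartheta=\bar\theta$. The vectors $b_u$ and $\vartheta$ are functions of $U$ alone.

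For an ordered $n$-tuple $J$ of distinct indices, write $b_J=\sum_{u\in J}b_u$. Let $S=b_I+\xi$, where $\xi$ is an independent standard Gaussian vector. Define a law on such tuples by

$$\pi(J)\propto\exp\big(-\tfrac12\|S-b_J\|^2\big).$$

The numbers $\langle S,b_u\rangle$ for $u\notin I$ are distributed as the $h_u$ in Line 3. Expand the square and use $e^{-K}=1-\lambda\kappa$. This shows that the algorithm's output is distributed as $U_J$, where $J\sim\pi(\cdot\mid J\cap I=\emptyset)$.

**Step 2: Shifting the noise.** Consider the same experiment with $S=b_I+\vartheta+\xi$. Condition on $(U,I)$ and apply Fact A.1 with (3). The original output is $\preceq_{\zeta/2,\,2e^{-\ell}}$ the output of the shifted experiment. From now on we work in the shifted experiment.

With respect to the product of $Q^M$, counting measure and Lebesgue measure, the density of $(U,I,S)$ is proportional to

$$e^{\langle\vartheta,b_I\rangle}\,e^{-\frac12\|S-b_I-\vartheta\|^2}=e^{-\frac12\|S-b_I\|^2}\,e^{\langle\vartheta,S\rangle-\frac12\|\vartheta\|^2}.$$

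The last factor does not involve $I$. So $\pi$ is exactly the conditional law of $I$ given $(U,S)$. For every event $E$, it follows that

$$\mathbb E\,\pi(\{J:U_J\in E\})=\mathbb P[U_I\in E]=P^n(E).\tag{4}$$

**Step 3: Avoiding the real points.** We bound $\chi=\pi(\{J:J\cap I\ne\emptyset\})$. Let

$$p_u=\mathbb P[I_1=u\mid U,S],\qquad \tilde p_u=\mathbb P[I_1=u\mid U,S,I_2,\dots,I_n].$$

Since $\pi$ is symmetric, $\chi\le n\sum_ip_{I_i}$, and the variables $p_{I_i}$ are identically distributed. By Jensen's inequality,

$$\mathbb E\,p_{I_1}^\ell=\mathbb E\sum_up_u^{\ell+1}\le\mathbb E\sum_u\tilde p_u^{\ell+1}=\mathbb E\,\tilde p_{I_1}^\ell.$$

For $u\notin I$, put $y_u=b_u-b_{I_1}$. Replacing $I_1$ by $u$ multiplies $\pi(I)$ by

$$W_u=\exp\big(\langle\vartheta+\xi,y_u\rangle-\|y_u\|^2/2\big).$$

Thus $\tilde p_{I_1}\le(\sum_{u\notin I}W_u)^{-1}$. Convexity of $x^{-\ell}$ gives $\tilde p_{I_1}^\ell\le N^{-\ell-1}\sum_{u\notin I}W_u^{-\ell}$.

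By (2) and (3), $\|y_u\|^2\le1/(4\ell)$ and $|\langle\vartheta,y_u\rangle|\le1/(8\ell)$. Since $\ell\ge2$,

$$\mathbb E[W_u^{-\ell}\mid U,I]=\exp\Big(-\ell\langle\vartheta,y_u\rangle+\tfrac{\ell(\ell+1)}2\|y_u\|^2\Big)\le e^{(\ell+2)/8}\le e^{\ell/4}.$$

Minkowski's inequality now yields $(\mathbb E\chi^\ell)^{1/\ell}\le e^{1/4}n^2/N$. By Markov's inequality, except with probability $e^{-\ell}$,

$$\chi\le e^{5/4}n^2/N\le\zeta/4.$$

On this event, conditioning $\pi$ on $J\cap I=\emptyset$ increases probabilities by a factor of at most $(1-\zeta/4)^{-1}\le e^{\zeta/2}$. By (4), the shifted output is $\preceq_{\zeta/2,\,e^{-\ell}}P^n$.

Combine this with Step 2 and Lemma B.1. The actual output lies in $E$ with probability at most

$$e^\zeta P^n(E)+(e^{1/2}+2+1)e^{-\ell}\le e^\zeta P^n(E)+\beta.\qquad\square$$

## C Missing Proofs from Section 3

*Proof of Theorem 3.2.* Put $\ell=\ln(16/\delta\beta)$, $\tau=\beta/(16n)$ and $R=3\sqrt{d+\ln(1/\tau)}$. Then $\rho=\eta/(600R^2)$.

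**The reference distribution and the kernel.** Write $G_j=\mathcal N(\mu_j,\Sigma_j)$, $z_j(x)=\Sigma_j^{-1/2}(x-\mu_j)$ and $\Omega_j=\{x:\|z_j(x)\|\le R\}$. Let $Q$ have density proportional to

$$\tilde q=\sum_jv_jG_j\mathbf1_{\Omega_j}.$$

It can be sampled by rejection in $O(1)$ expected trials. Let $r_j=v_jG_j\mathbf1_{\Omega_j}/\tilde q$, with $r_j=0$ where $\tilde q=0$. Set

$$\psi_j(x)=\tfrac1{\sqrt3}\big(1,\ z_j(x)/R,\ z_j(x)z_j(x)^\top/R^2\big).$$

This vector has norm at most $1$ on $\Omega_j$. Let $\mathcal E(y)=\bigoplus_{l\ge0}y^{\otimes l}/\sqrt{l!}$, so that $\langle\mathcal E(y),\mathcal E(y')\rangle=e^{\langle y,y'\rangle}$. Define

$$\varphi(x)=e^{-1/2}\bigoplus_jr_j(x)\,\mathcal E(\psi_j(x)),\qquad \kappa(x,y)=\sum_jr_j(x)r_j(y)\,e^{\langle\psi_j(x),\psi_j(y)\rangle-1}.$$

Then $\|\varphi(x)\|^2\le\sum_jr_j(x)^2\le1$ for all $x\in\mathbb R^d$. The kernel can be evaluated in time $\mathrm{poly}(k,d)$.

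**The algorithm.** Let $p=\min\{1,3\sqrt{\ell/n}\}$. Mark each of $n$ positions independently with probability $p$. Place the private points in the unmarked positions, in order, until either runs out. Fill all remaining positions with independent draws from $Q$. Run Algorithm 1 on the result with parameters $(\varepsilon,\delta,\zeta/2,\beta/2)$.

Each private point occupies at most one position, chosen independently of the data. So privacy follows from Theorem 2.1, and the time bound from Remark 2.2. For utility, assume that the sketch is accurate, with numbers $\nu_{ij}$ as in Definition 3.1.

**A single component.** Suppose that $\nu_{ij}>0$. In the coordinates $z=z_j(x)$, we have $G_j=\mathcal N(0,I)$ and $P_i=\mathcal N(u,\Lambda)$. By Fact A.2, both $\|u\|$ and $\|\Lambda-I\|_F$ are at most $\Delta:=200\rho\le1/2$. Now

$$\ln\frac{P_i}{G_j}=-\tfrac12\big(u^\top\Lambda^{-1}u+\ln\det\Lambda\big)+z^\top\Lambda^{-1}u+\tfrac12z^\top(I-\Lambda^{-1})z.$$

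The constant, linear and quadratic coefficients have norms at most $2\sqrt d\Delta$, $2\Delta$ and $\Delta$, respectively. As $2\sqrt d$ and $2R$ are at most $R^2$, we obtain

$$P_i/G_j=e^{\langle c_{ij},\psi_j\rangle}\quad\text{with}\quad\|c_{ij}\|\le3R^2\Delta=\eta.$$

By Gaussian concentration, with probability at least $1-\tau$ a sample from $P_i$ satisfies

$$\|z\|\le\tfrac12+\sqrt{3/2}\,\big(\sqrt d+\sqrt{2\ln(1/\tau)}\big)\le R.$$

**The mixture.** Let $\tilde p=\sum_{i,j}\nu_{ij}P_i\mathbf1_{\Omega_j}$, and let $\bar P$ be its normalization. Since $\tilde p\le F$ and $\int\tilde p\ge1-\tau$, we have $d_{\rm TV}(\bar P,F)\le\tau$. Also $\tilde p$ vanishes wherever $\tilde q$ does. Elsewhere $\sum_jr_j=1$, and

$$\frac{\tilde p}{\tilde q}=\sum_jr_j\sum_i\frac{\nu_{ij}}{v_j}e^{\langle c_{ij},\psi_j\rangle}=1+\langle a,\varphi\rangle,\qquad a=\bigoplus_je^{1/2}\Big(\sum_i\frac{\nu_{ij}}{v_j}\mathcal E(c_{ij})-\mathcal E(0)\Big).$$

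We have $\|\mathcal E(c_{ij})-\mathcal E(0)\|^2=e^{\|c_{ij}\|^2}-1\le2\eta^2$. So each block of $a$ has norm at most $e^{1/2}((1+\eta)\sqrt2\eta+\eta)\le5\eta$. Therefore

$$\|a\|\le5\sqrt k\,\eta=\frac{\varepsilon\zeta}{64\ell}.$$

**The padding.** Let $P'=(1-p)\bar P+pQ$. Then $dP'/dQ\propto1+\langle sa,\varphi\rangle$ for some $s\in[0,1]$. By Theorem 2.1, an input with law $P'^n$ gives an output that is $\preceq_{\zeta/2,\beta/2}P'^n$.

If $p<1$, then $np\ge\max\{9\ell,2\sqrt n\}$. By a Chernoff bound, at least $\sqrt n$ positions are marked except with probability $e^{-\ell}$. This is trivially true if $p=1$. Hence the padded dataset is within total variation distance $e^{-\ell}+n\tau$ of $P'^n$.

Finally, $|dQ/d\bar P-1|\le3\|a\|$. Thus $|dP'/d\bar P-1|\le y:=3p\|a\|$, where $y\sqrt n\le9\zeta/(64\sqrt\ell)$. Under $P'$, the variable $\ln(dP'/d\bar P)$ lies in $[-2y,2y]$. Its mean is at most the $\chi^2$-divergence, which is at most $y^2$. By Hoeffding's inequality, except with probability $e^{-\ell}$, a sum of $n$ independent copies is at most $ny^2+y\sqrt{8n\ell}\le\zeta/2$. So $P'^n\preceq_{\zeta/2,\,e^{-\ell}}\bar P^n$.

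Chaining these comparisons, the output lies in any event $E$ with probability at most

$$e^\zeta F^n(E)+\beta/2+(1+e^{1/2})e^{-\ell}+(1+e)n\tau\le e^\zeta F^n(E)+\beta.\qquad\square$$

## D Missing Proofs from Section 4

### D.1 Proof of Lemma 4.1

We first recall correlated sampling. Given finitely many densities, choose an integrable function that dominates them all. Draw i.i.d. uniform points from the region under its graph. Let $Z(f)$ be the location of the first point that falls under the graph of $f$. Then $Z(f)\sim f$. Comparing the intersection and the union of two subgraphs gives

$$\mathbb P[Z(f)\ne Z(f')]\le2d_{\rm TV}(f,f').$$

Only points in the union of the subgraphs matter, and these are i.i.d. uniform on that union. So the joint law does not depend on the dominating function, and the analysis may add further densities. The algorithm uses the sum of its $tq$ densities, and needs at most $(tq)^2$ points in expectation.

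**The algorithm.** There are $r$ independent rounds, each with $t$ fresh blocks. In each round, compute the $t$ ballots. Give the ballot $(f_1,\dots,f_q)$ the *key* $\{Z(f_1),\dots,Z(f_q)\}$, an unordered multiset. If some key occurs $x>t/2$ times, release it with probability

$$p(x)=\min\big\{1/2,\ \delta e^{\varepsilon(x-t/2-1)}\big\}.$$

Apply $\mathcal D$ to the first released key.

**Privacy.** Changing one sample affects one ballot of one round. Fix the coins of $\mathcal V$ and use a common dominating function for both datasets. Then at most one key differs.

If both datasets have a strict majority key, it is the same key, because $t$ is even. Its counts differ by at most one. The release probabilities are then within a factor $e^\varepsilon$. So are their complements, because $p\le1/2$.

If only one dataset has a strict majority key, its count is $t/2+1$, and it is released with probability at most $\delta$. If neither has one, nothing is released.

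**Utility.** Add $f^*$ to the coupling. A ballot's key differs from that of $f^*$ with probability at most $1/16+2/32=1/8$. By Markov's inequality, at least $3t/4$ keys agree with probability at least $1/2$. Since $p(3t/4)=1/2$, each round releases a key with probability at least $1/4$. So no key is released with probability at most $(3/4)^r\le\beta/3$.

By Hoeffding's inequality, good ballots form a strict majority in every round, except with probability $re^{-t/3}\le\beta/3$. In that case every released key belongs to a good ballot. Given the ballots, each key is a draw from its ballot. A union bound over the at most $rt$ good ballots shows that decoding then fails with probability at most $\beta/3$. □

### D.2 Proof of Lemma 4.2

Let $\sigma=\eta w/4$ and $s=\lceil C(d+\ln(krt/\beta))^2/\rho^2\rceil$. On each block, run $\mathcal A$ with parameters $(\gamma,1/16)$ to obtain $\hat F=(\hat w_i,\hat P_i)_{i=1}^k$. The ballot consists of the densities

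$$f_i=\mathrm{Unif}[\hat w_i-\sigma,\hat w_i+\sigma]\otimes\hat P_i^{\,s},\qquad i\in[k].$$

Form $f^*$ from $F$ in the same way. Call the ballot good if $\mathrm{dist}_{\rm GMM}(\hat F,F)<\gamma$. After matching components, Fact A.2 gives

$$d_{\rm TV}(f_i,f_i^*)\le\frac{\gamma}{2\sigma}+200\gamma\sqrt s\le\frac1{32k}$$

for small enough $c$.

The decoder maps each element $(v,x_1,\dots,x_s)$ of a key to $(v,G)$, where $G$ has the empirical mean and covariance of $x_1,\dots,x_s$.

Consider a draw from a good ballot. By Fact A.3 and a union bound, except with probability $\beta/(3rt)$, every $i$ satisfies $d_{\rm TV}(G_i,P_i)\le\rho/2+\gamma\le\rho$. Also $|v_i-w_i|\le\sigma+\gamma\le\eta w/2$. This gives $v_i\ge w/2$, and so $|v_i-w_i|\le\eta v_i$. Hence the sketch is accurate, with $\nu_{ii}=w_i$ and all other $\nu_{ij}=0$. Lemma 4.1 completes the proof. □

### D.3 Proof of Lemma 4.4

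Let $\xi=\min\{\rho,\eta w/(2k+2)\}$. Choose $\tau=\xi^{O_k(1)}$ so that the second part of Theorem 4.3 holds with this $\xi$. Put

$$s=n_k\big(\tau/2,\beta/(3rt)\big),\qquad\tau'=\min\{\tau/2,1/(32s)\}.$$

Run $\mathcal B$ on blocks of size $n_k(\tau',1/16)$. An output $\hat F$ gives the ballot whose single density is $\hat F^s$. Call it good if $d_{\rm TV}(\hat F,F)\le\tau'$, and take $f^*=F^s$. The first two conditions of Lemma 4.1 hold.

The decoder runs $\mathcal B$ on the $s$ released points, obtaining a mixture $(v_j,G_j)_j$. It then deletes the components with $v_j\le\xi$. For a draw from a good ballot, the mixture before deletion is within distance $\tau$ of $F$, except with probability $\beta/(3rt)$. We check that the resulting sketch is then accurate.

Take the partitions from Theorem 4.3, where the groups $I_l$ belong to $F$. Since $\xi<w$, the group $I_0$ is empty. All of $J_0$ is deleted, as is every $J_l$ with $I_l=\emptyset$. For any other $l$, let $W_l\ge w$ be the weight of $I_l$, and let $V_l$ be the surviving weight of $J_l$. Then

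$$|V_l-W_l|\le(k+1)\xi\le\eta w/2,$$

so $|W_l/V_l-1|\le\eta$. Set $\nu_{ij}=w_iv_j/V_l$ for $i\in I_l$ and surviving $j\in J_l$, and set $\nu_{ij}=0$ otherwise. These numbers satisfy Definition 3.1.

Lemma 4.1 therefore applies. The sample size is $rt\cdot n_k(\tau',1/16)$, which has the stated form. □

## E Missing Proofs from Section 6

### E.1 Proof of Proposition 6.1

For $b\in\{0,1\}$, let

$$F_b=(1-w-b\gamma)\,\mathcal N(0,1)+(w+b\gamma)\,\mathcal N(\mu,1),$$

where $\mu$ is so large that $\mathbb P[\mathcal N(0,1)>\mu/2]\le w$. Then $\mathrm{dist}_{\rm GMM}(F_0,F_1)=\gamma$, which gives the first claim.

The two probabilities of exceeding $\mu/2$ are at most $3w$ and differ by at least $\gamma/2$. By Chebyshev's inequality, thresholding the empirical frequency of $n$ samples errs with probability at most $48w/(n\gamma^2)$. This gives the second claim.

For the third, couple $F_0^n$ and $F_1^n$ so that each coordinate differs with probability at most $\gamma$. With probability at least $0.9$, at most $h=10n\gamma$ coordinates differ. Apply Fact A.4 to the event that the output is at distance less than $\gamma/2$ from $F_0$. This gives

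$$0.8\le e^{h\varepsilon}(0.2+h\delta)+0.1.$$

Since $\delta\le\varepsilon$, this is false when $h\varepsilon\le0.2$. □

### E.2 Proof of Proposition 6.2

We use the hidden-direction construction of [DKS17]. Let $(u_i,w_i)_{i=1}^k$ be the Gauss–Hermite nodes and weights for $\mathcal N(0,1)$, and let $w=\min_iw_i$. Let $H_l$ be the orthonormal Hermite polynomials, and put $a_l=\sum_iw_iH_l(u_i)$. Then $a_l=0$ for $1\le l<2k$ and $a_{2k}\ne0$. The $a_l$ are bounded, by Cramér's inequality.

For a unit vector $v$ and $s\in(0,1)$, let

$$F_v=\sum_iw_i\,\mathcal N(su_iv,\ I-s^2vv^\top),\qquad F_0=\mathcal N(0,I).$$

These all belong to $\mathcal G(d,k,w)$. By Mehler's formula, $dF_v/dF_0=1+g_v$, where

$$g_v(x)=\sum_{l\ge2k}a_ls^lH_l(\langle v,x\rangle).$$

For large $d$, choose $s$ so that $\|g_v\|^2=1/m$ in $L^2(F_0)$. Then

$$|\langle g_v,g_{v'}\rangle|=\Big|\sum_{l\ge2k}a_l^2s^{2l}\langle v,v'\rangle^l\Big|\le\frac{\langle v,v'\rangle^{2k}}m.\tag{5}$$

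Suppose that the algorithm exists for arbitrarily large $d$. Let $M_v$ and $M_0$ be its output laws on $F_v$ and $F_0$.

**Accuracy separates the outputs.** As $d\to\infty$, we have $s\to0$, and $\sqrt m\,g_v\to\pm H_{2k}$ in $L^2$ as a function of $\langle v,x\rangle$. Hence

$$m\,\mathbb E\big(\sqrt{1+g_v}-1\big)^2=\mathbb E\frac{mg_v^2}{(1+\sqrt{1+g_v})^2}\to\frac14.$$

The Hellinger affinity of $F_v^m$ and $F_0^m$ therefore tends to $e^{-1/8}<0.89$. So for large $d$, $d_{\rm TV}(M_v,M_0)\ge0.09$ for every $v$.

**Privacy keeps them close.** Let $X\sim F_0^{2m}$ and let $Y$ be the output on $X$. Write $g_v^S=\prod_{i\in S}g_v(X_i)$. Expanding the likelihood ratio gives

$$2d_{\rm TV}(M_v,M_0)=\mathbb E\Big|\sum_{S\ne\emptyset}\mathbb E[g_v^S\mid Y]\Big|.$$

The $g_v^S$ are orthogonal as $S$ varies. So the sets with $|S|>8$ contribute at most $(\sum_{l>8}2^l/l!)^{1/2}<0.05$.

Fix $S$ with $1\le|S|=l\le8$, and let $v$ be uniform on the sphere. Let $\sigma_v(y)$ be the sign of $\mathbb E[g_v^S\mid Y=y]$, and define $\Psi(X_S,y)=\mathbb E_v[\sigma_v(y)g_v^S]$. Then

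$$\mathbb E_v\mathbb E\big|\mathbb E[g_v^S\mid Y]\big|=\mathbb E\,\Psi(X_S,Y).$$

For every $y$, we have $|\Psi(X_S,y)|\le\mathbb E_v|g_v^S|$, and this bound has expectation at most $m^{-l/2}$. Let $Y'$ be the output when $X_S$ is replaced by fresh samples. Integrating Fact A.4 over the level sets of $|\Psi(X_S,\cdot)|$ gives

$$\mathbb E|\Psi(X_S,Y)|\le e^8\big(\mathbb E|\Psi(X_S,Y')|+8m^{-5}m^{-l/2}\big).$$

Now $Y'$ is independent of $X_S$. For each fixed $y$, (5) yields

$$\mathbb E\,\Psi(X_S,y)^2\le m^{-l}\,\mathbb E_{v,v'}\langle v,v'\rangle^{2k}\le m^{-l}(2k/d)^k.$$

There are at most $(2m)^l$ sets of size $l$. Summing over $l\le8$ and using $m\le d^{k/9}$,

$$2\,\mathbb E_vd_{\rm TV}(M_v,M_0)\le0.05+O\big(m^4((2k/d)^{k/2}+m^{-5})\big)=0.05+o(1).$$

This contradicts $d_{\rm TV}(M_v,M_0)\ge0.09$. □
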